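# The Price of Coupling Constraints in Small-Data, Large-Scale Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear program with $n$ unknown objective coefficients, one noisy estimate of each, and a constraint matrix of rank $m$. Gupta and Rusmevichientong (2021) showed how to tune a shrinkage policy so that it competes with the best policy of its class in hindsight. For Gaussian estimates and well-conditioned constraints, their suboptimality bound is of order $(m/n)^{1/3}$ up to logarithms. We give a policy whose suboptimality is, with high probability and up to logarithms, $n^{-1/2}+m/n+\mathsf{TV}$, where $\mathsf{TV}$ is the average total variation distance of the errors from normality. The constraints need no regularity condition. At confidence level $1-1/n$, we prove that each of the three terms is unavoidable for any policy. In particular, about $\sqrt n$ coupling constraints can be imposed without affecting the rate. We also treat regularized policies with the penalty ranging over all of $[0,\infty]$, which answers an open question of Gupta and Rusmevichientong.

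*Key words:* Data-driven optimization. Small-data, large-scale regime. Minimax regret. Dual prices.

## 1. Introduction

Large allocation problems often combine imprecise estimates with many shared resources. Two examples illustrate this.

**Advertising with Many Budgets:** An advertiser bids on a very large number of keywords, each with a short click history. Spending is capped by campaign, region and channel, so the number of budgets grows with the account.

**Outreach with Local Capacities:** An agency chooses which households to contact, using a noisy estimate of the benefit to each. Every office and program has its own capacity.

Both problems have the form

$$\mathrm P^n:\qquad \max_{x\in\mathcal X}\ \frac1n\mu^\top x,\qquad \mathcal X=\{x\in[0,1]^n: Ax\le b\},$$

where $\mathcal X$ is known and $\mu$ is observed only through an estimate $\hat\mu$ of bounded precision.

Gupta and Rusmevichientong (2021), henceforth GR, proved that the full-information optimum is out of reach in this regime. They proposed competing instead with an oracle that sees both $\mu$ and $\hat\mu$ but must choose from a given class of policies. Their main result (GR, Theorem 4.3) concerns a class of shrinkage policies. With $m$ constraints and the best bandwidth, its bound is of order

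$$\left(\frac{m\log^2(m+1)}{n}\right)^{1/3}+\left(\mathsf{TV}\log\frac e{\mathsf{TV}}\right)^{2/3}.\tag{1.1}$$

The theorem assumes strict feasibility, bounded columns of $A$, a lower bound on the eigenvalues of $AA^\top/n$, and upper and lower bounds on the error densities. This paper determines how small the gap can be made.

**Our Contributions and Main Results:** For the same class and the same oracle, we construct a policy whose gap is at most

$$n^{-1/2}+\frac mn+\mathsf{TV}\tag{1.2}$$

up to logarithmic factors (Theorem 4.1). None of the four assumptions just listed is needed. Here $m$ is the rank of $A$, so the number of inequalities is unrestricted.

We then show that (1.2) is the minimax rate at confidence level $1-1/n$, even among policies that may leave the class (Theorem 4.4). For Gaussian errors, a vanishing worst-case gap at this confidence level is therefore attainable exactly when $m=o(n)$.

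GR also study regularized policies with penalty $\Gamma\in[\Gamma_{\min},\Gamma_{\max}]$, and ask whether their guarantee extends to $\Gamma_{\min}=0$ or $\Gamma_{\max}=\infty$. Our policy allows both (Theorem 5.1).

The main difficulty is that the dual prices of the constraints are computed from the same data that must be used to evaluate the policy. A bound that is uniform over all prices costs $\sqrt{m/n}$. We show that, at the prices the linear program actually produces, the cost is only $m/n$.

**Relationship to Prior Work:** Gupta, Huang and Rusmevichientong (2024) debias affine plug-in policies for weakly coupled problems. Their model is broader than ours. For coupling by constraints, their rate is $\tilde O(n^{-1/4})$, with a constant that depends on the number of constraints.

The closest work is Chen, Lei, Sudijono, Sun and Xie (2025). They smooth Stein's identity with the sinc kernel and obtain $\tilde O(n^{-1/2})$ regret for separable threshold rules, with a matching lower bound. Our performance estimate is a variant of theirs, evaluated at the dual prices. Treating those prices as additional threshold parameters would give $\sqrt{m/n}$. What is new here is the term $m/n$, the nearly linear dependence on $\mathsf{TV}$ under coupling, and the optimality of both. Bellec and Zhang (2021) control the error of Stein's formula for weakly differentiable rules, whereas solutions of linear programs are discontinuous in the data.

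Our proofs borrow two classical ideas. The first is that, given an optimal basis, the nonbasic costs of a random linear program are independent. It appears in Dyer, Frieze and McDiarmid (1986), underlies the exact distribution theory of Koenker and Bassett (1978), and was used recently by Dey, Molinaro and Xu (2026). The second is nonlinear change of variables for Gaussian measure (Üstünel and Zakai 2000).

## 2. Formulation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Throughout, $Z\sim\mathcal N(0,1)$, the set $\mathcal X$ is nonempty, and $\operatorname{rank}A\le m$.

**Assumption 2.1 (Model for $\hat\mu$).** The precisions $\nu_j\in[\nu_{\min},\nu_{\max}]\subset(0,\infty)$ are known, and $|\mu_j|\le C_\mu$. The errors $z_j=\sqrt{\nu_j}(\hat\mu_j-\mu_j)$ are independent, with mean zero, variance one and densities $\phi_j$. They are sub-Gaussian with variance proxy $\sigma^2$.

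Put $\mathsf{TV}_j=\frac12\|\phi_j-\phi\|_1$ and $\mathsf{TV}=\frac1n\sum_j\mathsf{TV}_j$. The symbol $\lesssim$ hides a constant that depends only on $\nu_{\min},\nu_{\max},C_\mu,\sigma$.

We index both policy classes of GR by $\theta\in[0,1]$:

$$x(\theta)\in\arg\max_{x\in\mathcal X}\ f_\theta(x),\qquad f_\theta(x)=\sum_{j=1}^n\Big(r_jx_j-\tfrac12\gamma_jx_j^2\Big),\qquad r_j=d_j\hat\mu_j .\tag{2.1}$$

**Example 2.2 (Bayes-Inspired Policies).** Take $\gamma_j=0$ and $d_j=(1-\theta+\theta\nu_{\min}/\nu_j)^{-1}$. With $\theta=\tau/(\tau+\nu_{\min})$, the objective is a positive multiple of $\sum_j\frac{\nu_j}{\nu_j+\tau}\hat\mu_jx_j$. This gives GR's class $\tau\ge0$, together with its limit $\tau=\infty$.

**Example 2.3 (Regularization Policies).** Take $d_j=1-\theta$ and $\gamma_j=\theta\sqrt{\nu_{\min}}/\nu_j$. With $\theta=\Gamma/(1+\Gamma)$, this gives GR's class, extended to $\Gamma\in[0,\infty]$.

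**Definition 2.4 (Gap to the Oracle).** For $\hat x\in\mathcal X$, let

$$\mathrm{Gap}(\hat x)=\sup_{\theta\in[0,1]}\frac1n\mu^\top x(\theta)-\frac1n\mu^\top\hat x .$$

The supremum is taken separately for each realization of $\hat\mu$. The oracle may also break ties in (2.1) in its own favor.

## 3. Selecting a Policy

### 3.1. Dual Prices

Call $p=A^\top\lambda$ a *price vector* if $\lambda$ is an optimal multiplier for the constraints $Ax\le b$ in (2.1). Equivalently, for any optimal $x$:

- **(a)** $p^\top x\ge p^\top x'$ whenever $Ax'\le b$.
- **(b)** Each $x_j$ maximizes $\psi_j(\xi)=(r_j-p_j)\xi-\frac12\gamma_j\xi^2$ over $[0,1]$.

Since the constraints are linear, the price vectors form a nonempty polyhedron. From now on, $p$ is the price vector of *least Euclidean norm*. This convention replaces all nondegeneracy assumptions. The map $r\mapsto p$ is semialgebraic, so it is measurable and is $C^1$ on an open set of full measure.

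For $0<\theta<1$, define

$$M_j=\frac{\sqrt{\nu_j}\,(r_j-p_j)}{d_j},\qquad w_j=\frac{\sqrt{\nu_j}\,\gamma_j}{d_j}.$$

By (b), unless $M_j=w_j=0$,

$$x_j(\theta)=\int_0^1\mathbb I(M_j>sw_j)\,ds.\tag{3.1}$$

### 3.2. The Bias-Corrected Policy

For a frequency cutoff $T\ge1$, let

$$K(a)=\frac{\cos Ta-\cos2Ta}{\pi Ta^2},\qquad H(a)=\int_{-\infty}^aK .$$

This is the de la Vallée Poussin kernel, which equals twice one Fejér kernel minus another. Hence $\|K\|_1\le3$, and also $\|K\|_\infty\le T/2$. Its Fourier transform takes values in $[0,1]$ and equals one on $[-T,T]$.

Let $[u]$ denote $u$ clipped to $[-2T,2T]$. We estimate the performance $U(\theta)=\mu^\top x(\theta)/n$ by

$$\hat U(\theta)=\frac1n\sum_{j=1}^n\frac1{\sqrt{\nu_j}}\int_0^1\Big\{[\sqrt{\nu_j}\hat\mu_j]\,H(M_j-sw_j)-K(M_j-sw_j)\Big\}ds .$$

For the Bayes-Inspired class $w_j=0$, and the integral disappears. Our policy is $x(\hat\theta)$, where

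$$\hat\theta\in\arg\max_{\theta\in\Theta_n}\hat U(\theta),\qquad \Theta_n=\Big\{\tfrac{i-1/2}{n}:i=1,\dots,n\Big\}.$$

Each grid point requires one solve of (2.1), plus a convex quadratic program if the prices are not unique.

## 4. Bayes-Inspired Policies under Many Constraints

### 4.1. A Near-Oracle Guarantee

Let $T_0=\max\{1,C_\mu\sqrt{\nu_{\max}}\}$.

**Theorem 4.1 (Upper Bound for the Bayes-Inspired Class).** *Consider Example 2.2 under Assumption 2.1. For every $T\ge T_0$ and $0<\epsilon<1$, with probability at least $1-\epsilon$,*

$$\mathrm{Gap}\big(x(\hat\theta)\big)\ \lesssim\ T\Bigg(\underbrace{\sqrt{\frac{\log(2n/\epsilon)}n}}_{\text{Sampling}}+\underbrace{\frac mn}_{\text{Coupling}}+\underbrace{\mathsf{TV}\log\frac e{\mathsf{TV}}}_{\text{Non-Normality}}\Bigg)+\underbrace{e^{-T^2/2}}_{\text{Smoothing}} .$$

**Corollary 4.2 (Rates).** *With $T=\max\{T_0,\sqrt{\log n}\}$ and $n\ge2$, with probability at least $1-1/n$,*

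$$\mathrm{Gap}\big(x(\hat\theta)\big)\lesssim\frac{\log n}{\sqrt n}+\frac{m\sqrt{\log n}}n+\mathsf{TV}\log^{3/2}n .$$

*If the errors are Gaussian and $m=o(n)$, then the gap tends to zero almost surely when $T\to\infty$ slowly enough.*

*Proof.* For the first claim, take $\epsilon=1/n$ and use $\mathsf{TV}\log(e/\mathsf{TV})\le(\mathsf{TV}+1/n)\log(en)$. For the second, take $\epsilon=n^{-2}$ and apply the Borel–Cantelli lemma. $\square$

If $\mathsf{TV}>0$ is fixed and $m=o(n)$, the choice $T^2=\max\{T_0^2,2\log(e/\mathsf{TV})\}$ leaves a limiting gap of order $\mathsf{TV}\log^{3/2}(e/\mathsf{TV})$. The corresponding power of $\mathsf{TV}$ in (1.1) is $2/3$.

**Remark 4.3 (Affine Plug-In Classes).** Suppose $r_j=d_j(\theta)\hat\mu_j+c_j(\theta)$ with $\theta\in[0,1]^k$, where $d_j,c_j$ are uniformly Lipschitz in the sup norm and the $d_j$ are bounded below by a positive constant. The same proof applies on the grid $\Theta_n^k$, with $\log(2n^k/\epsilon)$ in place of $\log(2n/\epsilon)$. The hidden constant then also depends on these two bounds.

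### 4.2. No Policy Does Better

**Theorem 4.4 (Matching Lower Bound).** *There are absolute constants $c,\sigma_0,n_0>0$ with the following property. Let $n\ge n_0$, $1\le m\le n$ and $\rho\in[0,1]$. Let $\hat x$ be any data-driven policy, possibly randomized and not necessarily in the class. Then there is an instance of Assumption 2.1 with $\operatorname{rank}A\le m$, $\nu_j\in[1,4]$, $C_\mu=1$, $\sigma=\sigma_0$ and $\mathsf{TV}\le\rho$ on which, for the Bayes-Inspired class,*

$$\mathbb P\Big\{\mathrm{Gap}(\hat x)\ge c\Big(n^{-1/2}+\frac mn+\rho\Big)\Big\}>\frac1n .$$

The terms $n^{-1/2}$ and $\rho$ arise with constant probability under a single budget constraint. The term $m/n$ arises under Gaussian errors, with probability of order $1/m$, on a polytope of rank at most $m$ that may have many more than $m$ facets.

For problems with only $m$ inequalities, the theorem therefore establishes optimality when $m=O(\sqrt n)$. For larger $m$, it establishes optimality over constraint matrices of rank $m$.

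### 4.3. Proof Outline for Theorem 4.1

Write $M_j=z_j-t_j$, where $t_j$ is the price of item $j$ in standardized units. Up to small terms, $n(\hat U-U)$ is a multiple of a sum $\sum_jg_j(z_j,t_j)$. Its summands would be nearly centered if $t$ were deterministic. The proof in Appendix A has three steps.

**1) Conditioning on the Prices (Lemma A.3).** At most $m$ items have $z_j=t_j$. Given $t$ and the side of $t_j$ on which each other $z_j$ falls, those other errors are independent and truncated to half-lines.

**2) Removing the Truncation Bias (Lemmas A.4 and A.5).** Truncation biases each summand by a constant amount. However, there is a single function $\ell_j(z)$, not depending on $t$, that has the same Gaussian conditional mean as the centered summand on both sides of *every* threshold. The sum $\sum_j\ell_j(z_j)$ has independent terms. What remains is conditionally independent and, for Gaussian errors, centered. The constraints enter only through the $m$ tied items.

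**3) Passing from the Grid to All $\theta$ (Lemma A.2).** Between grid points, the solution changes mainly on items whose reduced cost is near zero. Step 2 also bounds the number of such items.

## 5. Regularization Policies with an Unrestricted Penalty

GR's guarantee for this class (their Theorem 5.2) requires $0<\Gamma_{\min}<\Gamma_{\max}<\infty$. Its stochastic error is of order $\sqrt{m/n}\,\log(m+1)$. Their bias correction contains the factor $1/\Gamma$, whereas $\hat U$ stays bounded as $\Gamma\to0$.

**Theorem 5.1 (Upper Bound for the Regularization Class).** *Consider Example 2.3 under Assumption 2.1, so that the oracle ranges over $\Gamma\in[0,\infty]$. For every $T\ge T_0$ and $0<\epsilon<1$, with probability at least $1-\epsilon$,*

$$\mathrm{Gap}\big(x(\hat\theta)\big)\lesssim T\Big(\sqrt{\tfrac{\log(2n/\epsilon)}n}+R\Big)+e^{-T^2/2},$$

*where $R=m/n$ if the errors are Gaussian, and $R=\sqrt{m/n}+\mathsf{TV}$ in general.*

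When $m$, $\Gamma_{\min}$ and $\Gamma_{\max}$ are fixed, GR's bound is smaller by logarithmic factors. Theorem 5.1 gains in the range of $\Gamma$, in the assumptions and, for Gaussian errors, in the dependence on $m$.

A regularized solution can have order $n$ fractional coordinates, so Step 1 above is no longer useful. Appendix B replaces it with a change of variables, whose Jacobian is a rank-$m$ perturbation of a diagonal matrix.

## 6. Conclusion and Future Directions

At confidence level $1-1/n$, the minimax gap to the Bayes-Inspired oracle is $n^{-1/2}+m/n+\mathsf{TV}$, up to logarithms. We do not know whether $m/n$ is also necessary when there are only $m\gg\sqrt n$ inequalities, and we make no claim that it is sharp for the expected gap. The exact logarithmic factors remain open, as does a bound of order $m/n$ for regularized policies with non-Gaussian errors.

## Appendix A: Proofs for Section 4

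Fix a grid point $\theta$ and put $t_j=\sqrt{\nu_j}(p_j/d_j-\mu_j)$, so that $M_j=z_j-t_j$. The vector $t=t(z)$ lies in a deterministic affine space of dimension at most $m$. For each $j$, the same increasing affine map sends $r_j$ to $z_j$ and $p_j$ to $t_j$.

Let $\mathcal G$ be the set of Borel functions $g:\mathbb R^2\to[-1,1]$ such that

$$|g(z+h,t+h)-g(z,t)|\le|h|\quad\text{for all }z,t,h .$$

Every Borel function of $z-t$ that is bounded by one belongs to $\mathcal G$. Write $\bar g(t)=\mathbb E\,g(Z,t)$. For an array $g_1,\dots,g_n\in\mathcal G$, define

$$W(g)=\sum_{j=1}^n\big\{g_j(z_j,t_j(z))-\bar g_j(t_j(z))\big\}.$$

We use two deterministic arrays. With $\alpha_j=\sqrt{\nu_j}\mu_j\in[-T,T]$, the *evaluation array* is

$$g^{\rm ev}_j(z,t)=\frac{\sqrt{\nu_{\min}/\nu_j}}{8T}\int_0^1\Big\{[\alpha_j+z]H(z-t-sw_j)-K(z-t-sw_j)-\alpha_j\mathbb I(z-t>sw_j)\Big\}ds .$$

The integrand is at most $6T+T/2+T$ in absolute value. It changes by at most $3|h|$ when $z$ and $t$ both move by $h$. Hence $g_j^{\rm ev}\in\mathcal G$.

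With $a_n=4\sqrt{\nu_{\max}/n}$, the *counting array* is

$$g_j^{\rm ct}(z,t)=\min\{1,(2-|z-t|/a_n)^+\}\in\mathcal G .$$

### A.1. Proof of Theorem 4.1

Since $\mathrm{Gap}\le C_\mu$, we may assume that $n$ exceeds a constant. Let $L=\log(2n/\epsilon)$ and

$$E=\sqrt{L/n}+m/n+\mathsf{TV}\log(e/\mathsf{TV}).$$

By Lemma A.5, the sub-Gaussian tail bound and a union bound, with probability at least $1-\epsilon$,

$$\|\hat\mu\|_\infty\lesssim\sqrt L\quad\text{and}\quad|W(g^{\rm ev})|+|W(g^{\rm ct})|\lesssim nE\ \text{ at every }\theta\in\Theta_n.\tag{A.1}$$

We work on this event. By Lemma A.3, identity (3.1) holds for all but at most $m$ indices. Together with Lemma A.1, this gives

$$|\hat U(\theta)-U(\theta)|\le\frac{8T}{n\sqrt{\nu_{\min}}}\Big|\sum_jg_j^{\rm ev}(z_j,t_j)\Big|+\frac{C_\mu m}n\lesssim TE+e^{-T^2/2}$$

for every $\theta\in\Theta_n$. Therefore $\max_{\Theta_n}U-U(\hat\theta)\lesssim TE+e^{-T^2/2}$.

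Next, let $N(\theta)=\#\{j:|M_j|\le a_n\}$. Since $\bar g_j^{\rm ct}\le2a_n$, we have $N(\theta)\le2na_n+W(g^{\rm ct})\lesssim nE$ on the grid. Lemma A.2 then gives $\sup_{[0,1]}U-\max_{\Theta_n}U\lesssim E$. Adding the two bounds proves the theorem. $\square$

### A.2. Auxiliary Lemmas

The first two lemmas hold for both policy classes.

**Lemma A.1 (Smoothing Bias).** *For all $j$ and $t$, we have $8T|\bar g_j^{\rm ev}(t)|\le3e^{-T^2/2}$.*

*Proof.* Fix $c\in\mathbb R$ and $|\alpha|\le T$. Stein's identity gives

$$\mathbb E\{(\alpha+Z)H(Z-c)-K(Z-c)\}=\alpha\,\mathbb EH(Z-c)=\alpha\,(K*\Phi)(-c).$$

By Fourier inversion,

$$|(K*\Phi)(-c)-\Phi(-c)|\le\frac1\pi\int_T^\infty\frac{e^{-\omega^2/2}}\omega\,d\omega\le\frac{e^{-T^2/2}}{\pi T^2}.$$

Clipping $\alpha+Z$ changes the expectation by at most $3\,\mathbb E(|Z|-T)^+\le6\phi(T)$. Set $c=t+sw_j$ and integrate over $s$. $\square$

**Lemma A.2 (Discretization).** *Suppose $n$ exceeds a suitable constant. Let $\theta\in[0,1]$, and let $\theta^\circ$ be a nearest grid point. Any optimal solutions $x$ at $\theta$ and $x^\circ$ at $\theta^\circ$ satisfy*

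$$\|x-x^\circ\|_1\lesssim N(\theta^\circ)+\sqrt n\,(1+\|\hat\mu\|_\infty).$$

*Proof.* Put $D=\|x-x^\circ\|_1$ and $a=n^{-1/2}$. On $[0,1]^n$, the function $f_{\theta^\circ}-f_\theta$ is $\delta$-Lipschitz in $\ell_1$, with $\delta\lesssim(1+\|\hat\mu\|_\infty)/n$. Optimality of $x$ at $\theta$ and property (a) at $\theta^\circ$ give

$$\sum_j\{\psi_j(x_j^\circ)-\psi_j(x_j)\}\le f_{\theta^\circ}(x^\circ)-f_{\theta^\circ}(x)\le\delta D ,$$

where $\psi_j$ is taken at $\theta^\circ$. Every summand is nonnegative by (b).

Call $j$ *critical* if $\gamma_j\le a$ and $|r_j-p_j|\le2a$. For large $n$, a critical index has $d_j\ge1/2$, and hence $|M_j|\le a_n$. So there are at most $N=N(\theta^\circ)$ critical indices.

For any other index, either $\psi_j$ is $a$-strongly concave, or $|\psi_j'|\ge a$ throughout $[0,1]$. In both cases the summand is at least $\frac a2(x_j-x_j^\circ)^2$. The Cauchy–Schwarz inequality now gives $((D-N)^+)^2\le2n\delta D/a$. Thus $D\le2N$ or $D\le8n\delta/a$. $\square$

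**Lemma A.3 (Conditional Independence).** *Suppose $\gamma=0$. Let $\omega_j=\operatorname{sign}(z_j-t_j)$ and $S=\{j:\omega_j=0\}$, and let $\mathcal F$ be the $\sigma$-field generated by $\omega$ and $z_S$. Then $|S|\le m$ almost surely, and $t$ is $\mathcal F$-measurable. Given $\mathcal F$, the variables $z_j$, $j\notin S$, are independent, with densities proportional to $\phi_j$ on the half-lines $I_j=\{z:\omega_j(z-t_j)>0\}$.*

*Proof.* For a fixed set $S$ with $|S|>m$, the equality $z_S=t_S$ confines $z_S$ to a fixed proper affine subspace. This has probability zero.

The price vectors for the objective $r$ are the minimizers of the convex function

$$D_r(q)=\sup\{q^\top x:Ax\le b\}+\sum_j(r_j-q_j)^+ .$$

Let $p$ be the minimizer of least norm. Suppose $r'$ satisfies $\operatorname{sign}(r_j'-p_j)=\operatorname{sign}(r_j-p_j)$ for all $j$. Then $D_{r'}$ equals $D_r$ plus a constant in a neighborhood of $p$. Thus $p$ minimizes $D_{r'}$ locally, and it has least norm among nearby minimizers. By convexity both statements hold globally. So $r'$ has the same least-norm price vector $p$.

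Now fix a sign vector $\omega$ and the values $z_S$, and consider the set of $z_{S^c}$ that produce $\omega$. By the previous paragraph, this set is a union of open orthants $\prod_{j\notin S}I_j$, on each of which $t$ is constant. Any two orthants with the same orientation intersect, so they have the same $t$ and coincide. The set is therefore empty or a single orthant. Fubini's theorem completes the proof. $\square$

**Lemma A.4 (One Compensator for All Thresholds).** *For each $g\in\mathcal G$, there is a Borel function $\ell$ with $|\ell|\le6$ and $\mathbb E\,\ell(Z)=0$ such that $q(z,t)=g(z,t)-\bar g(t)-\ell(z)$ satisfies*

$$\int_t^\infty q(z,t)\phi(z)\,dz=\int_{-\infty}^tq(z,t)\phi(z)\,dz=0\qquad\text{for every }t.$$

*Proof.* Let $G_+(t)=\int_0^\infty g(t+v,t)\phi(t+v)\,dv$, and let $G_-(t)$ be the same integral over $v<0$. For each $v$, the map $t\mapsto g(t+v,t)$ is bounded by one and is 1-Lipschitz. Hence $G_\pm$ are Lipschitz and, almost everywhere,

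$$|G_+'(t)|\le\int_t^\infty(1+|z|)\phi(z)\,dz,\qquad|G_-'(t)|\le\int_{-\infty}^t(1+|z|)\phi(z)\,dz .$$

Define

$$\kappa(t)=\int_t^\infty\{g(z,t)-\bar g(t)\}\phi(z)\,dz=\Phi(t)G_+(t)-\bar\Phi(t)G_-(t).$$

Then $\kappa(\pm\infty)=0$ and $\kappa'=\phi\bar g+\Phi G_+'-\bar\Phi G_-'$. For $t\ge0$ we have $\bar\Phi\le\sqrt{\pi/2}\,\phi$, so

$$|\kappa'|\le\phi+(\bar\Phi+\phi)+2\bar\Phi\le6\phi .$$

The case $t\le0$ is symmetric. Set $\ell=-\kappa'/\phi$, with $\ell=0$ on the exceptional null set. Then $\int_t^\infty\ell\phi=\kappa(t)$ and $\int\ell\phi=0$, which gives both identities. $\square$

**Lemma A.5 (Concentration at the Optimal Prices).** *Suppose $\gamma=0$ and $g_1,\dots,g_n\in\mathcal G$. There is an absolute constant $C$ such that, with probability at least $1-\epsilon$,*

$$|W(g)|\le C\Big(\sqrt{n\log(2/\epsilon)}+m+n\,\mathsf{TV}\log(e/\mathsf{TV})\Big).$$

*Proof.* Apply Lemma A.4 to each $g_j$, and put $Q_j=q_j(z_j,t_j)$, so that $|Q_j|\le8$. Then

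$$W(g)=\sum_j\ell_j(z_j)+\sum_{j\in S}Q_j+\sum_{j\notin S}\big(Q_j-\mathbb E[Q_j\mid\mathcal F]\big)+\sum_{j\notin S}\mathbb E[Q_j\mid\mathcal F].$$

The first sum has independent bounded terms with $|\mathbb E\,\ell_j(z_j)|\le12\,\mathsf{TV}_j$, so Hoeffding's inequality controls it. The second is at most $8m$ in absolute value. By Lemma A.3, Hoeffding's inequality also applies to the third, conditionally on $\mathcal F$.

For the fourth sum, Lemma A.4 gives $\int_{I_j}q_j(\cdot,t_j)\,\phi=0$. Therefore

$$|\mathbb E[Q_j\mid\mathcal F]|\le\min\Big\{8,\ \frac{16\,\mathsf{TV}_j}{\int_{I_j}\phi_j}\Big\}.$$

Let $F_j$ be the distribution function of $z_j$, and put $\xi_j=2\min\{F_j(z_j),1-F_j(z_j)\}$. The $\xi_j$ are independent and uniform on $(0,1)$. Since $I_j$ is a half-line containing $z_j$, we have $\int_{I_j}\phi_j\ge\xi_j/2$. The fourth sum is thus at most $32\sum_{j=1}^n\min\{1,\mathsf{TV}_j/\xi_j\}$ in absolute value.

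These last terms are independent, lie in $[0,1]$, and have means $\mathsf{TV}_j\log(e/\mathsf{TV}_j)$. Hoeffding's inequality and concavity of $u\mapsto u\log(e/u)$ finish the proof. $\square$

### A.3. Proof of Theorem 4.4

It suffices to obtain the largest of the three terms. We may therefore assume $m\ge\sqrt n$ when treating $m/n$, and $\rho\ge n^{-1/2}$ when treating $\rho$. We write $x^\tau$ for the policy with weights $\nu_j/(\nu_j+\tau)$. Coordinates not mentioned in a construction are unconstrained and have $\mu_j=0$, $\nu_j=1$ and Gaussian errors.

**The Term $m/n$.** We build an instance in which choosing $x$ amounts to decoding a message, and choosing $\tau$ gives the oracle one bit of that message. All errors are Gaussian.

*The code.* Let $k=8\lfloor m/32\rfloor$. By the Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9), there is a set $\mathcal C\subset\{\pm1\}^k$ of $2^{k/8}$ words with pairwise Hamming distances at least $k/8$.

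For $\mathcal D\subseteq\mathcal C$, let $\pi(\mathcal D)$ be the largest probability of recovering a uniformly chosen word $c\in\mathcal D$ from $Y\sim\mathcal N(c/5,I_k)$. It is attained by maximizing $c^\top Y$ over $\mathcal D$. The mutual information between $c$ and $Y$ is at most $k/50$. For large $k$, Fano's inequality therefore gives

$$\pi(\mathcal C)\le\frac{k/50+\log2}{(k/8)\log2}\le\frac12 .$$

Split $\mathcal C$ into equal halves repeatedly. After $k/8$ rounds the pieces are singletons, and the average of $\pi$ over the pieces has risen to one. Some piece $\mathcal D$, with halves $\mathcal D_0$ and $\mathcal D_1$, must then satisfy

$$\tfrac12\{\pi(\mathcal D_0)+\pi(\mathcal D_1)\}-\pi(\mathcal D)\ge4/k.\tag{A.2}$$

*The instance.* Use four groups of $k$ coordinates. The *code group* has precision $1$ and mean vector $c/5$, with $c$ uniform on $\mathcal D$. Its estimates form $Y$. The three *control groups* have precisions $1,2,3$ and constant means $-\frac13,1,-\frac23$, respectively.

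Let $\zeta=1/400$. For $c'\in\mathcal D_i$, let the point $v^{c'}$ equal $\zeta(1+c')/2$ on the code group and $i$ on every control coordinate. Constrain the $4k$ coordinates to the convex hull of these points. The constraint matrix has rank at most $4k\le m$.

At any feasible point the control coordinates are equal, so they contribute zero true reward. The code coordinates lie in $[0,\zeta]$. Hence, for every $x\in\mathcal X$,

$$\mu^\top(v^c-x)=\tfrac15\,\|(v^c-x)_{\rm code}\|_1.\tag{A.3}$$

*The oracle.* In the objective defining $x^\tau$, the control coefficients sum to a Gaussian variable with variance $O(k)$ and mean

$$k\Big\{-\frac1{3(1+\tau)}+\frac2{2+\tau}-\frac2{3+\tau}\Big\}=\frac{k\,\tau(1-\tau)}{3(1+\tau)(2+\tau)(3+\tau)} .$$

This mean is $2k/315$ at $\tau=1/2$ and $-k/90$ at $\tau=2$. With probability $1-e^{-\Omega(k)}$, the sum exceeds $k/200$ at $\tau=1/2$, is below $-k/200$ at $\tau=2$, and $\|Y\|_1\le2k$.

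On that event, the code group changes the objective by at most $\zeta\|Y\|_1\le k/200$ between any two feasible points. So $x^{1/2}$ selects the maximum likelihood word in $\mathcal D_1$, and $x^2$ selects the one in $\mathcal D_0$. The oracle therefore earns $\mu^\top v^c/n$ with probability at least $\frac12\{\pi(\mathcal D_0)+\pi(\mathcal D_1)\}-e^{-\Omega(k)}$.

*Any policy.* The code parts of distinct points $v^{c'}$ are at $\ell_1$ distance at least $\zeta k/8$. If $\mu^\top(v^c-\hat x)<\zeta k/80$, then (A.3) shows that the nearest such point identifies $c$. The data outside the code group are independent of $(c,Y)$, so this event has probability at most $\pi(\mathcal D)$.

By (A.2), we have $\mathrm{Gap}(\hat x)\ge\zeta k/(80n)$ with probability at least $4/k-e^{-\Omega(k)}>1/n$. The same then holds for some fixed $c$.

**A Common Instance for the Other Two Terms.** Let $k\le n$ be a large multiple of four. Give $k/2$ items precision $1$ and label $\chi_j=1$. Give $k/2$ items precision $4$ and label $\chi_j=-1$. Impose the single constraint $\sum_{j\le k}x_j\le k/4$.

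Suppose that $\sqrt{\nu_j}\hat\mu_j=\varsigma V_j$ for a constant $\varsigma>0$ and independent standard normal variables $V_j$. The policy $x^1$ ranks items by $V_j/4$ in the first group and by $V_j/5$ in the second. The policy $x^4$ exchanges these two weights.

Let $q>0$ solve $\bar\Phi(4q)+\bar\Phi(5q)=1/2$. The score cutoff of each policy converges to $q$ in probability as $k\to\infty$. For a bounded function $h$, put

$$\Lambda(x)=\frac1k\sum_{j\le k}\chi_jh(V_j)x_j,\qquad b_h=\frac12\int_{4q}^{5q}h\phi .$$

By the law of large numbers, $\Lambda(x^1)\to b_h$ and $\Lambda(x^4)\to-b_h$ in probability. For any policy, there is a sign $s$ with $\mathbb P\{s\Lambda(\hat x)\le0\}\ge1/2$. If $b_h>0$, it follows that

$$\mathbb P\Big\{\max_{\tau\in\{1,4\}}s\Lambda(x^\tau)-s\Lambda(\hat x)\ge\tfrac34b_h\Big\}\ge\frac12-o(1),\tag{A.4}$$

where the $o(1)$ term does not depend on the policy.

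**The Term $n^{-1/2}$.** Take $k=4\lfloor n/4\rfloor$, $h=1$, $\varsigma=1$ and Gaussian errors. Then (A.4) holds under $\mu=0$. Now set $\mu_j=s\chi_j/(10\sqrt n)$. By Pinsker's inequality, the probability of the event in (A.4) changes by at most $0.1$. On that event, $\mathrm{Gap}(\hat x)\ge3b_hk/(40n^{3/2})$.

**The Term $\rho$.** Take $k=4\lfloor\rho n/4\rfloor$. Only these $k$ errors will be non-Gaussian, so $\mathsf{TV}\le\rho$.

The functions $1$, $v^2$ and $\mathbb I(4q<|v|<5q)$ are linearly independent on $[-6q,6q]$. Project the third onto the first two in $L^2(\phi)$ on that interval. Let $h$ be a small positive multiple of the residual, extended by zero. Then $h$ is even, and

$$|h|\le\tfrac18,\qquad\mathbb E\,h(Z)=\mathbb E\,Z^2h(Z)=0,\qquad b_h>0 .$$

For $\delta\in(0,1)$, put $\varsigma=\sqrt{1+\delta^2}$ and $\beta=\delta\sqrt{\pi/2}/\varsigma$. Fix $\delta$ small enough that $\beta\le b_h/4$.

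Draw independent uniform signs $e_j$ and set $\mu_j=e_j\delta/\sqrt{\nu_j}$. Given $e_j$, let $\sqrt{\nu_j}\hat\mu_j=\varsigma V_j$, where $V_j$ has density

$$\phi(v)\Big\{1+e_j\big(\beta\operatorname{sign}v+s\chi_j\sqrt{\nu_j}\,h(v)\big)\Big\}.$$

This density lies between $\phi/2$ and $3\phi/2$. Under it, $\varsigma V_j$ has mean $e_j\delta$ and second moment $1+\delta^2$. So Assumption 2.1 holds for every sign vector $e$, with an absolute constant $\sigma_0$.

Averaged over $e$, the $V_j$ are independent standard normals for either value of $s$. We may therefore choose $s$ so that (A.4) holds. Given the data, the $\mu_j$ are independent and bounded, with means

$$\delta\Big\{s\chi_jh(V_j)+\beta\,\frac{\operatorname{sign}V_j}{\sqrt{\nu_j}}\Big\}.$$

By Chebyshev's inequality, $|\mu^\top x/k-\delta s\Lambda(x)|\le\delta\beta+o_p(1)$ for each $x\in\{\hat x,x^1,x^4\}$, uniformly over policies. With (A.4), this gives $\mathrm{Gap}(\hat x)\ge\delta b_hk/(8n)$ with probability at least $1/2-o(1)$. The same then holds for some fixed $e$. $\square$

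## Appendix B: Proofs for Section 5

### B.1. Proof of Theorem 5.1

At every grid point, all $\gamma_j$ are positive. Hence (3.1) holds for all $j$, and both arrays $g^{\rm ev}$ and $g^{\rm ct}$ are continuous.

Put $E=\sqrt{L/n}+R$. Then (A.1) holds with probability at least $1-\epsilon$, by Lemma B.2 for Gaussian errors and by Lemma B.3 in general. The argument of Section A.1 now applies, without the rounding term $C_\mu m/n$. $\square$

### B.2. Auxiliary Lemmas

**Lemma B.1 (Sensitivity of the Prices).** *Suppose all $\gamma_j>0$.*

*i) If $t(z')\ne t(z)$, then some $j$ has $\Delta t_j\ne0$ and $\Delta z_j/\Delta t_j\ge1$, where $\Delta$ denotes the primed value minus the unprimed one.*

*ii) Let $J$ be the Jacobian of $t$ at a point of differentiability. If $B$ is diagonal with entries in $[-\delta,\delta]$ and $\delta<1$, then $\det(I+BJ)\ge(1-\delta)^m$.*

*Proof.* i) We argue with $(r,p)$ in place of $(z,t)$. Suppose that $\Delta r_j/\Delta p_j<1$ whenever $\Delta p_j\ne0$. For each such $j$, the reduced cost $r_j-p_j$ moves strictly in the direction of $-\Delta p_j$. By (b), $x_j$ is a nondecreasing function of the reduced cost. So $\Delta p_j\Delta x_j\le0$ for all $j$.

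Property (a) gives $p^\top\Delta x\le0\le p'^\top\Delta x$. It follows that every product $\Delta p_j\Delta x_j$ is zero, and that $p^\top\Delta x=p'^\top\Delta x=0$. In particular, $p+\varepsilon\Delta p$ satisfies (a) at $x$ for all $\varepsilon\in[0,1]$.

If $\Delta p_j\ne0$, then $x_j=x_j'$. So $x_j$ is optimal in (b) for every reduced cost between $r_j-p_j$ and $r_j'-p_j'$. For small $\varepsilon>0$, this interval contains $r_j-p_j-\varepsilon\Delta p_j$. Thus $p+\varepsilon\Delta p$ is a price vector for $r$.

Since $p$ has least norm, $p^\top\Delta p\ge0$. By symmetry, $p'^\top\Delta p\le0$. Subtracting gives $\Delta p=0$.

ii) We first show that $I+BJ$ is nonsingular whenever all diagonal entries $B_j$ exceed $-1$. Otherwise there is $h\ne0$ with $h_j=-B_j(Jh)_j$ for all $j$, and so $Jh\ne0$. Take $z'=z+\varepsilon h$ with $\varepsilon\downarrow0$. If $(Jh)_j\ne0$, then $\Delta z_j/\Delta t_j\to-B_j<1$. If $(Jh)_j=0$, then $\Delta z_j=0$. This contradicts i).

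The determinant $\det(I+BJ)$ is affine in each $B_j$. It has total degree at most $m$, because $\operatorname{rank}J\le m$. We can therefore write

$$\det(I+BJ)=\sum_{|S|\le m}c_S\prod_{j\in S}(1+B_j),\qquad\sum_Sc_S=1 .$$

This polynomial equals one at $B=0$ and has no zero in $(-1,\infty)^n$, so it is positive there. Letting $B_j\downarrow-1$ for $j\notin S$, and then $B_j\to\infty$ for $j\in S$, shows that $c_S\ge0$. The bound follows. $\square$

**Lemma B.2 (Concentration at the Regularized Prices).** *Suppose all $\gamma_j>0$, the errors are Gaussian, and $g_1,\dots,g_n\in\mathcal G$ are continuous. There is an absolute constant $C$ such that $|W(g)|\le C(\sqrt{n\log(2/\epsilon)}+m)$ with probability at least $1-\epsilon$.*

*Proof.* We show that

$$\mathbb E\,e^{\eta W(g)}\le\exp(150\eta^2n+20|\eta|m)\qquad\text{for }|\eta|\le1/40.\tag{B.1}$$

Mollification preserves $\mathcal G$. By bounded convergence, we may therefore assume that each $g_j$ is smooth with bounded derivatives.

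*Solving Stein's equation.* For one such $g$, put $g^\circ=g-\bar g$ and

$$v(z,t)=\int_0^\infty g^\circ(z+s,t)e^{-zs-s^2/2}ds=-\int_{-\infty}^0g^\circ(z+s,t)e^{-zs-s^2/2}ds .$$

The two integrals agree because $g^\circ(\cdot,t)$ has Gaussian mean zero. Direct differentiation gives $zv-\partial_zv=g^\circ$.

We have $|g^\circ|\le2$ and $|\bar g'|\le1+\mathbb E|Z|\le2$, so $|(\partial_z+\partial_t)g^\circ|\le3$. Using the first integral for $z\ge0$ and the second for $z\le0$, we obtain

$$|v|\le\sqrt{2\pi},\qquad|zv|\le2,\qquad|\partial_zv|\le4,\qquad|(\partial_z+\partial_t)v|\le3\sqrt{\pi/2}+2\le6 .$$

Thus $|v|$, $|\partial_zv|$ and $|\partial_tv|$ are all at most $10$.

*An injective map.* Define $\Psi_j(z)=z_j-\eta\,v_j(z_j,t_j(z))$. If $\Psi(z)=\Psi(z')$, then $|\Delta z_j|\le\frac14(|\Delta z_j|+|\Delta t_j|)$, so $|\Delta z_j|\le|\Delta t_j|/3$ for every $j$. Lemma B.1 i) forces $\Delta t=0$, and hence $z=z'$.

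*Its Jacobian.* On the open set of full measure where $t$ is $C^1$,

$$\nabla\Psi=\operatorname{diag}(1-\eta\,\partial_zv_j)\,(I+BJ),\qquad B_j=\frac{-\eta\,\partial_tv_j}{1-\eta\,\partial_zv_j}.$$

Here $|B_j|\le40|\eta|/3\le1/3$. We have $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, and $\log(1-u)\ge-\frac32u$ for $0\le u\le\frac13$. With Lemma B.1 ii), these give

$$\det\nabla\Psi\ge\exp\Big(-\eta\sum_j\partial_zv_j-100\eta^2n-20|\eta|m\Big).$$

*Changing variables.* Let $\phi_{(n)}$ be the standard normal density on $\mathbb R^n$. Since $\Psi$ is injective,

$$1\ge\int\phi_{(n)}(\Psi(z))\det\nabla\Psi(z)\,dz\ge\mathbb E\exp\Big(\eta\sum_j(z_jv_j-\partial_zv_j)-150\eta^2n-20|\eta|m\Big).$$

This is (B.1). If $\log(2/\epsilon)\le n$, apply Markov's inequality with $\eta=\pm\frac1{40}\sqrt{\log(2/\epsilon)/n}$. Otherwise the claim follows from $|W(g)|\le2n$. $\square$

**Lemma B.3 (A Uniform Bound for General Errors).** *Under Assumption 2.1, each of the arrays $g^{\rm ev}$ and $g^{\rm ct}$ satisfies, with probability at least $1-\epsilon$,*

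$$|W(g)|\lesssim\sqrt{n\,(m+\log(2/\epsilon))}+n\,\mathsf{TV}.$$

*Proof.* We use the following standard bound. Let $c_j$ be fixed functions bounded by one, and let $\mathcal T\subset\mathbb R^n$ be an affine space of dimension $k$. Then, with probability at least $1-\epsilon$,

$$\sup_{y\in\mathcal T}\Big|\sum_j\big\{c_j(z_j)\mathbb I(z_j>y_j)-\mathbb E\,c_j(z_j)\mathbb I(z_j>y_j)\big\}\Big|\le C\sqrt{n\,(k+\log(2/\epsilon))}.$$

The indicator class has pseudo-dimension at most $k+1$. The bound thus follows from chaining (Pollard 1990, Sections 3, 4 and 7) and the bounded differences inequality.

Now write $H(u)=\int\mathbb I(u>a)K(a)\,da$ and $K(u)=\int\mathbb I(u>a)K'(a)\,da$. By scaling, $\|K'\|_1=O(T)$. The array $g^{\rm ev}$ is therefore a sum of three signed mixtures over $(a,s)$ of arrays of the form

$$c_j(z)\,\mathbb I(z>t+a+sw_j).$$

Each mixture has fixed functions $c_j$ and total variation $O(1)$. The array $g^{\rm ct}$ is a single mixture of this form.

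The vectors $(t_j+a+sw_j)_j$ lie in an affine space of dimension at most $m+2$. The displayed bound thus controls both arrays uniformly in $t$, with centering under the densities $\phi_j$. Centering under $\phi$ instead changes the $j$th term by at most $2\,\mathsf{TV}_j$. $\square$
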